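\documentclass[12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\newtheorem{remark}{Remark}[section]

\def\bA{\mathbf A}\def\bB{\mathbf B}\def\bE{\mathbf E}\def\bH{\mathbf H}
\def\bI{\mathbf I}\def\bK{\mathbf K}\def\bS{\mathbf S}\def\bW{\mathbf W}
\def\bb{\mathbf b}\def\be{\mathbf e}\def\bff{\mathbf f}\def\bg{\mathbf g}
\def\bh{\mathbf h}\def\bu{\mathbf u}\def\bw{\mathbf w}\def\bx{\mathbf x}
\def\by{\mathbf y}
\def\bSigma{\boldsymbol\Sigma}\def\bOmega{\boldsymbol\Omega}
\def\bGamma{\boldsymbol\Gamma}\def\bDelta{\boldsymbol\Delta}
\def\bTheta{\boldsymbol\Theta}
\def\ii{\mathrm i}\def\eps{\epsilon}
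\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The Detection Boundary for Factor Specification Tests under Sparse
Idiosyncratic Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The test of Fan and Liao for whether observed factors span the latent ones works at
the scale $1/(N\sqrt T)$, and assumes that each nonzero idiosyncratic covariance is
large enough to survive thresholding. We determine what is possible without that
assumption. Suppose that the errors are serially independent, that the off-diagonal
entries in each row of their covariance satisfy $\sum_j|\sigma_{u,ij}|^q\le m$, and
that diversified weights are available. With $\kappa=1+mT^{q/2}$, the smallest
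detectable unexplained variance of strong factors is of order
$N^{-1}\min\{1,\kappa T^{-1/2}(1+\log\kappa)^{-(1-q)/2}\}$. The lower bound holds for
all $N$ and $T$, even if the loadings are known. A new test attains it under a fourth
moment condition when $T(1+\log\kappa)=o(N^2)$. So the scale $1/(N\sqrt T)$ can be kept
if and only if $\kappa$ is bounded. For a Gaussian one-factor model with $\pm1$
weights, $q=0$, and $m\to\infty$ more slowly than any power of $N$ and $T$, we also
find the exact constant: in normalized units the boundary is
$\sqrt{\pi/2}\;m/(N\sqrt{T\log m})$.
\end{abstract}

\section{Introduction}

Suppose that an $N$-dimensional panel is driven by $r$ latent factors, for which a
researcher proposes a $p$-dimensional vector $\bg_t$ of observed proxies:
\begin{equation}\label{model}
\bx_t=\bB\bff_t+\bu_t,\qquad \bff_t=\bGamma\bg_t+\bh_t,\qquad t=1,\dots,T.
\end{equation}
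Here $\bB=(\bb_1,\dots,\bb_N)'$ holds the loadings, $\bu_t$ is idiosyncratic with
covariance $\bSigma_u=(\sigma_{u,ij})$, and $\bh_t$, with covariance $\bOmega$, is the
part of the factors that the proxies miss. The proxies are correctly specified when
$\bOmega=0$. How small a value of $\tr\bOmega$ can be detected?

\citet[Section 3.4]{FL} estimate the factors by the diversified projection
$N^{-1}\bW'\bx_t$, where $\bW$ is a given weight matrix, and measure the distance
between its span and that of the proxies. After centering, their statistic has null
fluctuations of order $1/(N\sqrt T)$. The centering term is of the larger order $1/N$
and depends on $\bW'\bSigma_u\bW$. They estimate it by thresholding, and their
Assumption 3.7(ii) asks that every nonzero $\sigma_{u,ij}$ be much larger than
$\sqrt{\log N/T}+1/\sqrt N$. This minimum signal condition excludes the small
correlations that approximate factor models are meant to allow, and the data cannot
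confirm it.

This paper finds how far the test can be improved once the condition is dropped. Let
$\nu$ be the factor strength as seen by the weights, and suppose that
$\max_i\sum_{j\ne i}|\sigma_{u,ij}|^q\le m$ for some $q\in[0,1]$. Define
\begin{equation}\label{rate}
\kappa=1+mT^{q/2},\qquad
\psi_T=\min\Big\{1,\ \frac{\kappa}{\sqrt T\,(1+\log\kappa)^{(1-q)/2}}\Big\}.
\end{equation}
Our results are for serially independent errors. The upper bounds also require
$T(1+\log\kappa)=o(N^2)$.

First, the detection boundary for $\tr\bOmega$ is of order $\psi_T/(N\nu^2)$. When rows
have boundedly many nonzero entries, the minimum signal condition can therefore be
removed at no cost in the rate. When $\kappa\to\infty$, however slowly, no test keeps
that rate. Note that the logarithm in (\ref{rate}) is in the denominator, and that
$\log N$ does not appear.

Second, ignoring the issue destroys the size. Let $q=0$ and $m,T\to\infty$. Suppose a
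test is consistent above the scale $1/(N\nu^2\sqrt T)$ when $\bSigma_u$ is diagonal.
Then its size over the sparse class tends to one.

Third, the boundary has an exact constant. In the Gaussian one-factor model with
$\pm1$ weights and idiosyncratic variances at most one, if $q=0$ and $m\to\infty$ more
slowly than any power of $N$ and $T$, the minimax testing error drops from one to zero
at
\begin{equation}\label{sharp}
\tr\bOmega=\rho^*:=\sqrt{\frac\pi2}\;\frac{m}{N\nu^2\sqrt{T\log m}}.
\end{equation}

The comparison of observed and latent factors goes back to \cite{BN}. The $N\sqrt T$
normalization also arises in the canonical correlation test of \cite{AGGR}. These papers
derive limiting distributions of particular statistics. \cite{FRW} give minimax rates
for quadratic and $\ell_r$ functionals of sparse correlation matrices. Recently,
\cite{Farne} studied whether a covariance matrix needs an additional factor when each
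variable may have a bounded number of idiosyncratic links. He proves a detection floor,
attains it for known loadings and links separated from the factor, and leaves
conjectures for configurations with many closest sparse explanations. We treat
pervasive factors with unknown, unseparated links, and do not address those particular
conjectures.

The mathematically closest work is \cite{KG}. They estimate the common mean of $n$
independent normal variables of which $k$ are arbitrarily shifted, and obtain, up to
constants, the rate $(k/n)/\sqrt{\log(ek^2/n)}$ for $\sqrt n<k\le n/4$. If the sample
covariances were independent normal variables, their rate with $n\approx N^2/2$ and
$k\approx Nm/2$ would predict (\ref{rate}) for $q=0$. The idea of working at a
logarithmic frequency comes from their paper and from \cite{JC} and \cite{CJ}. But the
$N^2/2$ sample covariances are functions of only $NT$ numbers, and the sparsity
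constraint binds in every row, so neither of their bounds transfers. Our lower bound
applies moment matching \citep{LNS,CL} infinitesimally, along a path of priors, and
this gives an inequality free of $N$. Our upper bound needs no knowledge of the error
distribution. We are not aware of an analogue of the constant in (\ref{sharp}), even
for independent observations.

Section \ref{sec2} sets up the problem and gives the impossibility results. Section
\ref{sec3} constructs the tests and gives the exact constant. Section \ref{sec4}
concludes, and the appendix contains the proofs.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the
Frobenius norm, and $\|\cdot\|_1$ is the $L^1$ norm of a function. We write
$\ii=\sqrt{-1}$, take principal branches of complex powers, and set $|0|^0=0$. A signed
measure $\mu$ has positive and negative parts $\mu^\pm$, and $|\mu|=\mu^++\mu^-$.

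\section{Limits of Specification Testing}\label{sec2}

\subsection{The testing problem}

We condition on the proxies and on the $N\times R$ matrix $\bW=(\bw_1,\dots,\bw_N)'$,
and treat both as deterministic. The dimension $p\ge0$ and a constant $M\ge2$ are
fixed, and $\bGamma$ is unrestricted. The quantities $\nu>0$ and $m\ge0$ may vary with
$(N,T)$.

\begin{ass}[Weights and loadings]\label{a1}
(i) $\max_i\|\bw_i\|\le M$.\\
(ii) $\max_i\|\bb_i\|\le M\nu$, and $\bH=N^{-1}\bW'\bB$ satisfies
$\lambda_{\min}(\bH'\bH)\ge\nu^2$.
\end{ass}

\begin{ass}[Sparsity]\label{a2}
$\bSigma_u$ belongs to the set $\mathcal U_q(m)$ of covariance matrices with
$$\max_i\sigma_{u,ii}\le1,\qquad\|\bSigma_u\|\le M,\qquad
\max_i\sum_{j\ne i}|\sigma_{u,ij}|^q\le m.$$
\end{ass}

\begin{ass}[Errors]\label{a3}
The vectors $\be_t=\bB\bh_t+\bu_t$ are independent over $t$, with mean zero and
covariance $\bSigma=(\sigma_{ij})=\bB\bOmega\bB'+\bSigma_u$. For every symmetric $\bA$,
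$\Var(\be_t'\bA\be_t)\le M\tr(\bA\bSigma\bA\bSigma)$.
\end{ass}

Assumption \ref{a1} follows Example 2.1 of \cite{FL}. It allows weak factors
($\nu\to0$) and an over-estimated number of factors ($R>r$). We suppose that at least
one $\bB$ satisfies it. The bound on $\sigma_{u,ii}$ fixes the unit of measurement.
Assumption \ref{a3} is a condition on fourth moments, and normal vectors satisfy it
with $M=2$. The null of \cite{FL} is $\bOmega=0$ with $\bGamma$ invertible. The
alternative in their simulations, where $\bg_t$ equals $\bff_t$ plus normal noise of
variance $\gamma^2$, has $\bOmega=\gamma^2(1+\gamma^2)^{-1}\bI$.

The risk of a test at separation $\rho$ is
$$\sup_{\bOmega=0}\mathbb P(\text{reject})
+\sup_{\tr\bOmega\ge\rho}\mathbb P(\text{accept}),$$
where the suprema run over all models satisfying Assumptions \ref{a1}--\ref{a3}. Let
$\mathcal R(\rho)$ be the infimum of this risk over all tests when the suprema are
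restricted to independent normal $\bh_t$ and $\bu_t$. It is convenient to measure the
signal by
$$\lambda=N\nu^2\tr\bOmega,$$
which is within a factor $M^2$ of $\|\bB\bOmega\bB'\|$. For $p=0$ the problem is to
decide whether the panel has any common factor at all.

\subsection{The lower bound}

We first describe the idea informally. A misspecification adds about $\lambda/N$ to
every entry of $\bSigma$. A sparse matrix can imitate this tiny uniform shift by
changing a few randomly placed entries by about $T^{-1/2}$ each. About $\kappa$ such
changes per row are allowed, which suggests $\lambda\approx\kappa/\sqrt T$. However,
the imitation must also fool statistics of degree up to about $\log\kappa$. This forces
changes of both signs, under both hypotheses, and their partial cancellation produces
the logarithm in (\ref{rate}).

\begin{thm}\label{t1}
For every $\alpha\in(0,1)$ there is $c>0$, depending only on $\alpha$ and $M$, such
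that for all $N\ge2$, $T\ge1$, $m\ge0$ and $q\in[0,1]$,
$$\mathcal R\Big(\frac{c\,\psi_T}{N\nu^2}\Big)\ge1-\alpha.$$
This remains true if $\bGamma$ and $\bB$ are fixed at any admissible values and known.
\end{thm}

The case $m=0$ shows that the scale $1/(N\nu^2\sqrt T)$ cannot be improved even for
diagonal $\bSigma_u$. For growing $\kappa$ the proof compares two mixtures of Wishart
laws. Matching moments one entry at a time and adding up the errors would put $\log N$
in the denominator, which is not sharp for slowly growing $\kappa$. Proposition
\ref{key} instead moves continuously from one mixture to the other. At each instant the
errors of the different entries are nearly orthogonal, so it is their squares that add.

One might hope to keep the original power at least when $\bSigma_u$ happens to be
diagonal. The next result rules this out.

\begin{thm}\label{t2}
Let $q=0$, $m\to\infty$, $\lambda\to0$ and $T\lambda^2=o(m)$. For every admissible
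$(\bGamma,\bB)$ there is a Gaussian alternative with signal $\lambda$ and diagonal
$\bSigma_u$, at which the power of every test exceeds its size over $\mathcal U_0(m)$
by at most $o(1)$.
\end{thm}

For $T\to\infty$, the choice $\sqrt T\lambda=\min\{m,T\}^{1/4}$ gives the statement in
the introduction: a test that is consistent against diagonal alternatives whenever
$\sqrt T\lambda\to\infty$ has size tending to one.

\section{Tests that Attain the Boundary}\label{sec3}

\subsection{The statistic}

We first remove the proxies in a way that preserves independence. Take
$n=\lfloor T/(p+1)\rfloor$ disjoint blocks of $p+1$ periods. In block $l$ choose
numbers $a_t$ with $\sum a_t^2=1$ and $\sum a_t\bg_t=0$, and set
$\by_l=\sum a_t\bx_t=\sum a_t\be_t$. The $\by_l$ are independent with covariance
$\bSigma$. Hence, whatever their distribution,
$$\E\prod_{l=1}^n\Big(1+\frac{\ii\xi\,y_{il}y_{jl}}{\sqrt n}\Big)
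=\Big(1+\frac{\ii\xi\sigma_{ij}}{\sqrt n}\Big)^n.$$
For small $\sigma_{ij}$ the imaginary part is close to $\sin(\xi\sqrt n\sigma_{ij})$.
It responds linearly to the uniform shift, while limiting the effect of any single
idiosyncratic covariance. For a compactly supported finite signed measure $\varpi$ on
frequencies, define
\begin{equation}\label{stat}
Q(\varpi)=\sum_{i<j}\bw_i'\bw_j\int\im\prod_{l=1}^n
\Big(1+\frac{\ii\xi\,y_{il}y_{jl}}{\sqrt n}\Big)\,\varpi(d\xi).
\end{equation}
The term linear in $\xi$ is a weighted sum of sample covariances, in the spirit of the
CD statistic \citep{Pesaran}. Neither $\bSigma_u$, nor $\bB$, nor $r$ is estimated.

\subsection{The optimal rate}

One frequency suffices for the rate. Let $Q_1$ be (\ref{stat}) with $\varpi$ the unit
mass at $\xi=\{(1+\log\kappa)/(6M)\}^{1/2}$. Since a sine may miss large signals, we
also use $Q_0=n^{-1}\sum_l\|\bW'\by_l\|^2$. The test rejects when
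\begin{equation}\label{test}
Q_1>C_0N\kappa\,\xi^q\qquad\text{or}\qquad Q_0>2M^3N.
\end{equation}

\begin{thm}\label{t3}
Suppose Assumptions \ref{a1}--\ref{a3} hold, $N,T\to\infty$ and
$T(1+\log\kappa)=o(N^2)$. For every $\alpha\in(0,1)$ there are $C_0$ and $C$, depending
only on $(\alpha,M,p)$, such that the test (\ref{test}) has risk at most $\alpha+o(1)$
at separation $C\psi_T/(N\nu^2)$.
\end{thm}

\begin{exm}
Take strong factors, $\nu\asymp1$. If $q=0$ and $m$ is bounded, Theorems \ref{t1} and
\ref{t3} give the boundary $1/(N\sqrt T)$ for $\sqrt T=o(N)$. There is no minimum
signal condition and no upper limit on $N$. If instead $q\in(0,1]$ and $m>0$ are fixed,
the boundary is $N^{-1}(T\log T)^{-(1-q)/2}$ for $T\log T=o(N^2)$, which is larger by a
power of $T$. So approximate sparsity, which \cite{FL} allow for covariance estimation,
cannot be allowed for testing at their scale.
\end{exm}

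\begin{remark}
The test uses $(q,m,M)$, and Theorem \ref{t2} shows that some knowledge of the sparsity
is unavoidable. The critical value comes from Chebyshev's inequality and is
conservative.
\end{remark}

\subsection{The exact constant}

We now consider exact sparsity with a slowly growing number of nonzero entries per row,
and a single vector of $\pm1$ weights, such as a column of a Hadamard matrix.

\begin{thm}\label{t4}
Let $q=0$, $r=R=1$ and $w_i\in\{-1,1\}$. Suppose that $m\to\infty$,
$\log m=o(\log\min\{N,T\})$ and $T\log m=o(N^2)$. Then for $\rho^*$ in (\ref{sharp})
and every fixed $\eta\in(0,1)$,
$$\mathcal R\big((1-\eta)\rho^*\big)\to1,\qquad
\mathcal R\big((1+\eta)\rho^*\big)\to0.$$
\end{thm}

To see where $\pi$ comes from, think of one standardized sample covariance as $u+Z$
with $Z\sim\mathcal N(0,1)$. We want a transform $\chi$ whose mean $F(u)=\E\chi(u+Z)$
is bounded by one and has a large slope $\tau=F'(0)$. The price is the variance of
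$\chi(Z)$, which must be $o(m^2)$. For $F(u)=\sin\tau u$ this variance is about
$e^{\tau^2}$. A transform whose frequency increases away from the origin reduces it to
about $e^{\pi\tau^2/4}$ (Lemma \ref{chirp}), and Lemma \ref{interp} supplies the dual
certificate. Thus $\tau^2\approx(8/\pi)\log m$. The signal $\tau\sqrt T\lambda N/2$
must exceed twice the largest idiosyncratic contribution $Nm/2$, and this gives
(\ref{sharp}).

\section{Conclusion}\label{sec4}

Idiosyncratic correlations that are too small to be found one by one can jointly
imitate a missing factor. For serially independent errors we have determined how large
a misspecification they can hide, and constructed tests that detect anything of larger
order. The exact constant is proved only in the setting of Theorem \ref{t4}. We do not
know its value for $q>0$ or for polynomially growing $m$, and we have not studied
serial dependence or finite sample calibration.

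\appendix
\section{Technical Proofs}

We write $\phi_{\bSigma}$ for the joint density of $T$ independent
$\mathcal N(0,\bSigma)$ vectors. The letters $J=\{i,j\}$ and $J'=\{k,l\}$ denote
unordered pairs of distinct indices. The matrix $\bE_J$ is symmetric, has a common
entry $1$ or $-1$ in positions $(i,j)$ and $(j,i)$, and is zero elsewhere. Unnamed
constants $C$ may change from line to line. They never depend on $(N,T,m,\nu)$ or on the
frequency parameter $\tau$.

Both halves of the argument use the function
$$\Phi(z)=\int_0^z\sqrt{1+w^2}\,dw,\qquad\re z^2>-1.$$
If $z=x+\ii y$ lies on the hyperbola $y=\sqrt{x^2+1/2}$, then $1+z^2=(y+\ii x)^2$, so
$\Phi'(z)=\ii\bar z$. Along the hyperbola, therefore,
$d\im\Phi=\re(\bar z\,dz)=d|z|^2/2$. Also
$\Phi(\ii/\sqrt2)=\ii\int_0^{1/\sqrt2}\sqrt{1-y^2}\,dy=\ii(1/4+\pi/8)$. Hence
\begin{equation}\label{hyp}
\im\Phi(z)=\frac\pi8+\frac{|z|^2}2\qquad\text{when }y=\sqrt{x^2+1/2}.
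\end{equation}

\subsection{A key proposition for comparing two mixtures}

Fix $\eps\in(0,1/10]$ and put $\theta=(1-3\eps)^{-1}$. For a linear functional $\ell$
acting on functions of a real variable $x$, define the seminorm
$$\|\ell\|_*^2=\sum_{d\ge1}\binom{T+d-1}{d}\theta^{2d}\,\ell(x^d)^2.$$
For a finitely supported signed measure $\mu$ on $\mathbb R\setminus\{0\}$, let
$$\ell_\mu f=f'(0)-\int\{f(x)-f(0)\}\,\mu(dx),\qquad
\cost(x)=\max\{|x|^q/m,\ |x|/\eps\}.$$
Let $x_*$ be the largest modulus of a support point of $\mu$, and $c_*=\cost(x_*)$.

\begin{prop}\label{key}
Let $\bb=(b_1,\dots,b_N)'$ and $\rho>0$ satisfy $N\rho\max_ib_i^2\le a\le\eps$. Suppose
that
\begin{equation}\label{load}
c_*\le\eps,\qquad a\int\cost\,d\mu^\pm\le1-2\eps.
\end{equation}
Then there are random matrices $\bSigma_u^0$ and $\bSigma_u^1$ with values in
$\mathcal U_q(m)$ such that
\begin{equation}\label{tv}
\big\|\E\phi_{\bSigma_u^0}-\E\phi_{\bSigma_u^1+\rho\bb\bb'}\big\|_1^2
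\le12a^2\Big\{\|\ell_\mu\|_*^2
+\frac{4\,|\mu|(\mathbb R)^2\,e^{-2\eps^3/c_*}}{(1-\theta^2x_*^2)^{T}}\Big\}.
\end{equation}
If $\mu^-=0$, then $\bSigma_u^1$ is deterministic and diagonal. If $\mu=0$, then $m=0$
is allowed, and (\ref{load}) and the last term of (\ref{tv}) are omitted.
\end{prop}

\begin{proof}
The proof uses Lemma \ref{gram} below, which is proved independently.

Step 1. Construct the priors.

Let $\bDelta$ be $\rho\bb\bb'$ with its diagonal set to zero. Choose the signs in
$\bE_J$ so that $\bDelta=\sum_J|\Delta_J|\bE_J$, and note that $|\Delta_J|\le a/N$. We
define independent matrix processes $\bS^+(s)$ and $\bS^-(s)$, $s\in[0,1]$, both
starting from zero. In the process $\bS^\pm$, proposals to add $x\bE_J$ arrive according
to independent Poisson processes with intensities $|\Delta_J|\,\mu^\pm(dx)\,ds$. Every
proposal, accepted or not, charges $\cost(x)$ to the two rows in $J$. A row is open
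while its total charge is at most $1-\eps$. A proposal is accepted if both of its rows
are open just before it arrives. Let $O_J^\pm(s)$ be the indicator that both rows in $J$
are open at time $s$.

Because $c_*\le\eps$, the accepted proposals in any row have total cost at most one. By
subadditivity of $|x|^q$, at all times
$$\max_i\sum_j|S^\pm_{ij}|^q\le m,\qquad
\|\bS^\pm\|\le\max_i\sum_j|S^\pm_{ij}|\le\eps.$$
So $\bSigma_u^0=\bI+\bS^+(1)$ and $\bSigma_u^1=\bI-\rho\diag(b_i^2)+\bS^-(1)$ have
eigenvalues in $[1-2\eps,1+\eps]$ and belong to $\mathcal U_q(m)$.

The charge of a row at time one is compound Poisson, with jumps at most $c_*$ and, by
(\ref{load}), mean at most $1-2\eps$. Apply Chernoff's bound with parameter $\eps/c_*$,
using $e^u-1\le(1+\eps)u$ on $[0,\eps]$. A union bound over the two rows gives
\begin{equation}\label{closed}
\mathbb P(O_J^\pm(s)=0)\le
2\exp\Big[\frac\eps{c_*}\{(1+\eps)(1-2\eps)-(1-\eps)\}\Big]=2e^{-2\eps^3/c_*}.
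\end{equation}

Step 2. Differentiate along a path.

Let $\bSigma(s)=\bI+s\bDelta+\bS^+(1-s)+\bS^-(s)$ and $P_s=\E\phi_{\bSigma(s)}$. Then
$P_0$ and $P_1$ are the two mixtures in (\ref{tv}). Moreover
$\|\bSigma(s)-\bI\|\le3\eps$, so $\|\bSigma(s)^{-1}\|\le\theta$, and
$x_*\le\eps^2<1/\theta$. Put
$$f_J(x)=\phi_{\bSigma(s)+x\bE_J},\qquad
\ell^\pm f=\int\{f(x)-f(0)\}\,\mu^\pm(dx).$$
Each process, together with its charges, is a Markov jump process with bounded total
rate. The two are independent, so the forward equation and the chain rule give, at each
point of the sample space,
$$\partial_sP_s=\E\sum_J|\Delta_J|
\big\{f_J'(0)-O_J^+\ell^+f_J+O_J^-\ell^-f_J\big\}=\E\sum_J\ell_Jf_J.$$
Here $O_J^+=O_J^+(1-s)$, $O_J^-=O_J^-(s)$, and
$$\ell_J=|\Delta_J|\big\{\ell_\mu+(1-O_J^+)\ell^+-(1-O_J^-)\ell^-\big\}.$$

Step 3. Bound the derivative.

Apply Lemma \ref{gram} conditionally on the two processes, and then Jensen's
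inequality. This gives $\|\partial_sP_s\|_1^2\le8\sum_J\E\|\ell_J\|_*^2$. By the
binomial series, $\|\ell^\pm\|_*^2\le|\mu|(\mathbb R)^2(1-\theta^2x_*^2)^{-T}$. With
(\ref{closed}), it follows that $\E\|\ell_J\|_*^2$ is at most $3(a/N)^2$ times the
expression in braces in (\ref{tv}). There are at most $N^2/2$ pairs. Integrating over
$s$ proves (\ref{tv}).
\end{proof}

\begin{lem}\label{gram}
Let $\bSigma$ be positive definite with $\|\bSigma^{-1}\|\le\theta$, and let
$f_J(x)=\phi_{\bSigma+x\bE_J}$. Let each $\ell_J$ be a finite linear combination of
$f\mapsto f'(0)$ and of functionals $f\mapsto f(x)-f(0)$ with $|x|<1/\theta$. Then
$$\Big\|\sum_J\ell_Jf_J\Big\|_1^2\le8\sum_J\|\ell_J\|_*^2.$$
\end{lem}

\begin{proof}
We may assume that no derivative occurs. The general case follows by replacing $f'(0)$
with a difference quotient and using Fatou's lemma. Write $\bTheta=\bSigma^{-1}$. For
$|x|,|y|<1/\theta$, a standard Gaussian integral (used for covariance lower bounds by
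\citealp{CZ}) gives
$$\int\frac{f_J(x)f_{J'}(y)}{\phi_{\bSigma}}
=\det(\bI-xy\,\bTheta\bE_J\bTheta\bE_{J'})^{-T/2}
=\sum_{d\ge0}A_d(J,J')(xy)^d,$$
where the last equality defines symmetric matrices $\bA_d$. By the Cauchy--Schwarz
inequality and $\ell_J(1)=0$,
$$\Big\|\sum_J\ell_Jf_J\Big\|_1^2\le\int\frac{(\sum_J\ell_Jf_J)^2}{\phi_{\bSigma}}
=\sum_{d\ge1}\sum_{J,J'}A_d(J,J')\,\ell_J(x^d)\,\ell_{J'}(x^d).$$
It remains to show that $\|\bA_d\|\le8\binom{T+d-1}d\theta^{2d}$.

For $d=1$, the quadratic form of $\bA_1$ at a vector $(v_J)$ is
$\frac T2\|\bTheta^{1/2}(\sum_Jv_J\bE_J)\bTheta^{1/2}\|_F^2\le T\theta^2\sum_Jv_J^2$.

For $d\ge2$, put $u=\Theta_{ik}\Theta_{jl}$ and $v=\Theta_{il}\Theta_{jk}$. Up to a
common sign, the nonzero eigenvalues of $\bTheta\bE_J\bTheta\bE_{J'}$ are those of
$$\begin{pmatrix}\Theta_{jl}&\Theta_{jk}\\ \Theta_{il}&\Theta_{ik}\end{pmatrix}
\begin{pmatrix}\Theta_{ik}&\Theta_{jk}\\ \Theta_{il}&\Theta_{jl}\end{pmatrix}.$$
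This matrix has trace $2(u+v)$ and determinant $(u-v)^2$, so its eigenvalues are
$u+v\pm2\sqrt{uv}$. The spectral radius $\varrho$ therefore satisfies
$\varrho^2\le8(u^2+v^2)$, as well as $\varrho\le\theta^2$. Comparing coefficients with
those of $(1-\varrho xy)^{-T}$,
$$|A_d(J,J')|\le\binom{T+d-1}d\varrho^d\le8\binom{T+d-1}d\theta^{2d-4}(u^2+v^2).$$
Finally $\sum_{J'}(u^2+v^2)\le\sum_k\Theta_{ik}^2\sum_l\Theta_{jl}^2\le\theta^4$, and
the norm of a symmetric matrix is at most its largest absolute row sum.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

\begin{proof}
Fix $(\bGamma,\bB)$, and let $\bb$ be the first column of $\bB$. Observing $\bx_t$ is
then equivalent to observing $\be_t=\bx_t-\bB\bGamma\bg_t$. Under the alternative take
$\bOmega=\diag(\rho,0,\dots,0)$, so that $\bB\bOmega\bB'=\rho\bb\bb'$. Every test has
risk at least one minus half the $L^1$ distance in (\ref{tv}). For
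$\rho=c\psi_T/(N\nu^2)$ we can take $a=M^2c\psi_T$.

The classes $\mathcal U_q(m)$ increase with $m$. After decreasing $m$ if necessary,
without changing $\psi_T$, we may assume that the minimum in (\ref{rate}) is attained
by its second term. Then $\kappa\le T$, because $1+\log\kappa\le\kappa$.

Step 1. Choose $\mu$ when $\kappa$ is large.

Let $\eps\in(0,1/10]$; constants may depend on $\eps$. Define $\tau$ and $\beta$ by
\begin{equation}\label{taulow}
(\pi/4-\eps)\tau^2=(2+\eps)\log\kappa,\qquad\beta=\theta(1+\eps)\sqrt T.
\end{equation}
Take $\mu_0$ and $A$ from Lemma \ref{interp} below, and define $\mu$ by
$\int f\,d\mu=\beta\int f(x/\beta)\,\mu_0(dx)$. Then
$|\mu|(\mathbb R)\le(1+\eps)\tau\beta$ and $\int|x|\,d|\mu|\le A$. Since $\mu$ is odd,
H\"older's inequality gives
\begin{equation}\label{load2}
\int\cost\,d\mu^\pm=\frac12\int\cost\,d|\mu|
\le\frac{A^q\{(1+\eps)\tau\beta\}^{1-q}}{2m}+\frac A{2\eps}\le\frac C{\psi_T}.
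\end{equation}
Also $\theta x_*\le A\tau/\sqrt T$. As $\kappa\le T$, this yields
$c_*\le C\tau/\sqrt\kappa\le\eps$ and $(1-\theta^2x_*^2)^{-T}\le\kappa^C$ for large
$\kappa$.

Step 2. Bound the right side of (\ref{tv}).

We have $\ell_\mu(x^d)=\beta^{1-d}\ell_{\mu_0}(x^d)$ and
$\binom{T+d-1}d\le(T+d)^d/d!$. So Lemma \ref{interp}(ii) implies
$$\|\ell_\mu\|_*^2\le\beta^2\kappa^{-2-\eps}\sum_{d\ge1}
\frac{(1+d/T)^d}{(1+\eps)^{2d}}\min\Big\{1,\frac{(A\tau)^{2d}}{d!}\Big\}.$$
A term with $d\le\eps T$ is at most $(1+\eps)^{-d}$. A term with $d>\eps T$ is at most
$\{eA^2\tau^2(1+1/\eps)/T\}^d$, which is at most $2^{-d}$ for large $\kappa$. Hence
$\|\ell_\mu\|_*^2\le CT\kappa^{-2-\eps}$. If $a\le2\psi_T$, then $a^2T\le4\kappa^2$,
and the right side of (\ref{tv}) is at most
\begin{equation}\label{small}
C\kappa^{-\eps}+\kappa^C\exp\{-\sqrt\kappa/(C\tau)\}.
\end{equation}
This tends to zero as $\kappa\to\infty$.

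Step 3. Conclude.

Take $\eps=1/10$. Choose $\kappa_0$ so that, for $\kappa\ge\kappa_0$, Steps 1 and 2
apply and (\ref{small}) is at most $\alpha^2$. For small $c$ we have
$a\le\min\{\eps,2\psi_T\}$, and (\ref{load2}) gives (\ref{load}). This settles
$\kappa\ge\kappa_0$. For $\kappa<\kappa_0$ take $\mu=0$. The right side of (\ref{tv})
is then $12\theta^2Ta^2\le12\theta^2M^4c^2\kappa_0^2$, which is at most $\alpha^2$ for
small $c$.
\end{proof}

The next lemma is a Gaussian-weighted relative of the classical interpolation formula
for the derivative of a function of exponential type \citep[Chapter 11]{Boas}. The
equally spaced nodes of that formula are replaced by level points of a perturbation of
$\Phi$.

\begin{lem}\label{interp}
For each $\eps\in(0,1/10]$ there is $A\ge1$ such that, for all large $\tau$, some odd,
finitely supported signed measure $\mu_0$ on $[-A\tau,A\tau]\setminus\{0\}$ satisfies:\\
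(i) $|\mu_0|(\mathbb R)\le(1+\eps)\tau$ and $\int|x|\,d|\mu_0|\le A$;\\
(ii) $\ell_{\mu_0}(x^d)^2\le e^{-(\pi/4-\eps)\tau^2}\min\{d!,(A\tau)^{2d}\}$ for all
$d\ge1$.
\end{lem}

\begin{proof}
Let $\delta=\eps/6$ and $\Phi_\delta(z)=\Phi(z)+\delta z^3$. For large $\tau$, choose
$L\in[24/\delta,24/\delta+1]$ with $\tau^2\Phi_\delta(L)\in\pi\mathbb Z$. Write
$z=x+\ii y$, and define
$$\mathcal D=\{|x|\le L,\ y^2\le x^2+1/2\},\qquad
K(z)=\frac{\sinc(\delta\tau^2z)\,\exp(-2\tau^2z^4/L^2)}
{z^2\cos(\tau^2\Phi_\delta(z))},$$
where $\sinc w=(\sin w)/w$. On $\mathcal D$ we have $|z|\le2L$ and
$\re\Phi_\delta'\ge1/\sqrt2-3\delta/2\ge1/2$. Integrating vertically from the real axis,
$\im\Phi_\delta\ge y/2$ and $\im\Phi\ge0$ for $y\ge0$. So the nonzero poles of $K$ in
$\mathcal D$ are real and simple. They lie among the points $z_j\in(-L,L)$ defined by
$\tau^2\Phi_\delta(z_j)=(j+\frac12)\pi$, $j\in\mathbb Z$. Let $\mu_0$ put mass
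$-\tau^{-1}\mathrm{Res}(K,z_j)$ at $\tau z_j$. It is odd because $K$ is even.

(i) Put $t_j=\tau^2z_j$. Since $\Phi_\delta'\ge1$ on the real line, the mass at
$\tau z_j=t_j/\tau$ has modulus at most $\tau t_j^{-2}\min\{1,1/(\delta|t_j|)\}$. For
fixed $j$, $t_j\to(j+\frac12)\pi$ as $\tau\to\infty$. Also $|t_j|\ge|j+\frac12|/C$,
because $\Phi_\delta'$ is bounded on $[-L,L]$. By dominated convergence,
$$\sum_jt_j^{-2}\to\pi^{-2}\sum_{j\in\mathbb Z}(j+\tfrac12)^{-2}=1.$$
So $|\mu_0|(\mathbb R)\le(1+\eps)\tau$ and $\int|x|\,d|\mu_0|\le2/\delta$ for large
$\tau$.

(ii) By the residue theorem, for $d\ge1$,
\begin{equation}\label{res}
\ell_{\mu_0}(x^d)=\frac1{2\pi\ii\,\tau}\oint_{\partial\mathcal D}(\tau z)^dK(z)\,dz.
\end{equation}
We claim that $w=\tau^2\Phi_\delta(z)$ satisfies $|\cos w|\ge e^{|\im w|}/4$ on
$\partial\mathcal D$. Recall that $|\cos w|^2=\cos^2(\re w)+\sinh^2(\im w)$. This
proves the claim when $|\im w|\ge1$. Otherwise $|y|\le2/\tau^2$, so $z$ is on a
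vertical side. By Taylor's formula at $\pm L$, $\re w$ is then within $O(\tau^{-2})$ of
$\pi\mathbb Z$, so $|\cos w|\ge e/4$ and the claim holds again.

By symmetry it suffices to bound $K$ for $x,y\ge0$. On $\partial\mathcal D$ we have
$|z|^2\ge1/2$ and $|\sinc(\delta\tau^2z)|\le e^{\delta\tau^2y}$. Hence
$$|K(z)|\le8\exp\{-\tau^2(U(z)+|z|^2/2)\},\qquad
U(z)=\im\Phi_\delta(z)+\frac{2\re z^4}{L^2}-\delta y-\frac{|z|^2}2.$$
On the hyperbolic arc, $\im z^3=y(2x^2-\frac12)$, $\re z^4\ge-4x^2y^2$ and
$8y/L^2\le\delta$. So (\ref{hyp}) gives
$$U\ge\frac\pi8+\delta y\Big(x^2-\frac32\Big)\ge\frac\pi8-3\delta.$$
On the side $x=L$, we have $\im z^3-y\ge yL^2$, $\re z^4\ge L^4-6L^2y^2$ and
$|z|^2/2\le L^2+\frac14$. Since $\delta L^2\ge24L\ge12y$,
$$U\ge L^2-\tfrac14+y(\delta L^2-12y)\ge\frac\pi8.$$
The contour has bounded length. For large $\tau$, (\ref{res}) therefore yields
$$\ell_{\mu_0}(x^d)^2\le e^{-(\pi/4-6\delta)\tau^2}
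\max_{0\le s\le2L\tau}s^{2d}e^{-s^2}\qquad\text{for all }d\ge1.$$
As $s^{2d}e^{-s^2}\le d!$, the lemma holds with $A=48/\delta+2$.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}

\begin{proof}
Use the reduction at the start of the previous proof, with $\rho=\lambda/(N\nu^2)$,
$a=M^2\lambda$ and $\eps=1/10$. Let $\mu$ put mass $1/x_*$ at $x_*=2a/m$. Eventually
$c_*=1/m$ and $a\int\cost\,d\mu=1/2$, so (\ref{load}) holds. As $\mu^-=0$, the
alternative in Proposition \ref{key} is a single model with diagonal $\bSigma_u$. We
have $\ell_\mu(x)=0$ and $\ell_\mu(x^d)=-x_*^{d-1}$ for $d\ge2$. Because
$\binom{T+d-1}d\le T^d$ and $Tx_*^2\to0$, it follows that
$\|\ell_\mu\|_*^2\le CT^2x_*^2$. The right side of (\ref{tv}) is at most
$C(Ta^2/m)^2+Cm^2e^{-2\eps^3m}\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{t3}}

For the measure $\varpi$ in (\ref{stat}) and $0\le d\le n$, define
$$\gamma_d(x)=\im\int(\ii\xi)^d\Big(1+\frac{\ii\xi x}{\sqrt n}\Big)^{n-d}\varpi(d\xi),
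\qquad V(v,x)=\sum_{d=1}^n\frac{v^{d-1}\gamma_d(x)^2}{d!}.$$
From now on $\Delta_{ij}=\bb_i'\bOmega\bb_j$. By Assumption \ref{a1},
$\sum_{i,j}\bw_i'\bw_j\Delta_{ij}=N^2\tr(\bH\bOmega\bH')\ge N\lambda$, and
\begin{equation}\label{signal}
|\Delta_{ij}|\le\frac{M^2\lambda}N,\qquad
\sum_{i<j}\bw_i'\bw_j\Delta_{ij}\ge\frac{(N-M^4)\lambda}2.
\end{equation}

\begin{proof}
Step 1. Large signals.

By Lemma \ref{var}(i) below, $\Var Q_0\le M(\E Q_0)^2/n$. Under the null,
$\E Q_0=\tr(\bW'\bSigma_u\bW)\le M^3N$. In general $\E Q_0\ge N\lambda$. So the second
criterion in (\ref{test}) is met with probability $o(1)$ under the null, and with
probability $1-o(1)$ when $\lambda\ge4M^3$.

In the remaining steps $0\le\lambda<4M^3$. Then $\|\bSigma\|\le C$, and
$\max_i\sigma_{ii}\le2$ for large $N$. Put $\omega=\xi\sqrt n$. The condition
$T(1+\log\kappa)=o(N^2)$ gives $\omega/N\to0$, so $\omega\max_{i,j}|\Delta_{ij}|\to0$.

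Step 2. The variance of $Q_1$.

By Lemma \ref{var}(i), $\Var(y_{il}y_{jl})\le M\sigma_{ii}\sigma_{jj}\le4M$. For
$|x|\le2$ we have $|\gamma_d(x)|\le\xi^de^{2\xi^2}$, so
$V(4M,x)\le e^{(4+4M)\xi^2}\le e\kappa$. Lemma \ref{var}(ii) gives
$\Var Q_1\le CN^2\kappa$.

Step 3. The mean of $Q_1$.

We have $|\gamma_0(x)|\le e^{\xi^2x^2/2}$ and
$|\gamma_0'(x)|\le\omega e^{\xi^2x^2/2}$. For $|x|\le1$ and $\omega|\Delta|\le1$, it
follows that
$$|\gamma_0(x+\Delta)-\gamma_0(\Delta)|\le2e\min\{\omega|x|,1\}\,e^{\xi^2x^2}
\le2e\big(\omega^q|x|^q+x^2e^{\xi^2}\big),$$
where we used $e^{\xi^2x^2}\le1+x^2e^{\xi^2}$. Take $x=\sigma_{u,ij}$ and
$\Delta=\Delta_{ij}$, and sum over $j\ne i$. Since $\sum_j\sigma_{u,ij}^2\le M^2$, the
sum is at most $2e(m\omega^q+M^2e\kappa)\le C\kappa\xi^q$. Next, the binomial expansion
gives $|\gamma_0(\Delta)-\omega\Delta|\le|\omega\Delta|^3$, and
$\sum_{i<j}|\omega\Delta_{ij}|^3\le C(\omega/N)^2\,\omega N\lambda$. Lemma
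\ref{var}(ii) and (\ref{signal}) now give a constant $C_1=C_1(M)$ such that, for large
$N$,
$$\E Q_1\le C_1N\kappa\xi^q\ \text{ under the null},\qquad
\E Q_1\ge\frac{\omega N\lambda}3-C_1N\kappa\xi^q\ \text{ in general}.$$

Step 4. Conclude.

By Step 2, the standard deviation of $Q_1$ is at most a constant times $N\kappa\xi^q$.
By Chebyshev's inequality we can choose $C_0>C_1$ so that
$|Q_1-\E Q_1|<(C_0-C_1)N\kappa\xi^q$ with probability at least $1-\alpha/2$. This
controls the size. It also controls the type II error whenever
$\omega\lambda\ge6C_0\kappa\xi^q$. Let $C\ge4M^3$ be large. If
$C\psi_T\le\lambda<4M^3$, then $\psi_T<1$, and the last inequality follows from
(\ref{rate}), the definition of $\xi$, and $n\asymp T$.
\end{proof}

\begin{lem}\label{var}
Under Assumptions \ref{a1} and \ref{a3}:\\
(i) $\Var(\by_l'\bA\by_l)\le M\tr(\bA\bSigma\bA\bSigma)$ for every symmetric $\bA$.\\
(ii) With $v_{ij}=\max_l\Var(y_{il}y_{jl})$,
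$$\E Q(\varpi)=\sum_{i<j}\bw_i'\bw_j\,\gamma_0(\sigma_{ij}),\qquad
\Var Q(\varpi)\le M^5\|\bSigma\|^2\sum_{i<j}V(v_{ij},\sigma_{ij}).$$
Part (ii) holds for any independent centered $\by_1,\dots,\by_n$ with covariance
$\bSigma$ that satisfy (i).
\end{lem}

\begin{proof}
(i) The terms $\be_s'\bA\be_t$, $s\le t$, are uncorrelated. So the variance equals
$$\sum_ta_t^4\Var(\be_t'\bA\be_t)+2\sum_{s\ne t}a_s^2a_t^2\tr(\bA\bSigma\bA\bSigma),$$
and the claim follows from $M\ge2$.

(ii) For $J=\{i,j\}$ put $\zeta_{l,J}=y_{il}y_{jl}-\sigma_{ij}$. Expanding the product
in (\ref{stat}) gives the decomposition of \cite{Hoeffding}:
$$Q(\varpi)=\sum_{S\subseteq\{1,\dots,n\}}n^{-|S|/2}\sum_Jc_{|S|,J}
\prod_{l\in S}\zeta_{l,J},\qquad c_{d,J}=\bw_i'\bw_j\,\gamma_d(\sigma_{ij}).$$
The term $S=\emptyset$ is the mean, and terms with different $S$ are uncorrelated. Let
$\bK_l$ be the covariance matrix of $(\zeta_{l,J})_J$. By (i),
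$\bK_l\preceq M\|\bSigma\|^2\bI$. The covariance matrix of
$(\prod_{l\in S}\zeta_{l,J})_J$ is the entrywise product of the $\bK_l$, $l\in S$. By
the Schur product theorem, replacing one factor with $M\|\bSigma\|^2\bI$ can only
increase this product in the semidefinite order, and it makes the product diagonal.
Thus a term with $|S|=d\ge1$ has variance at most
$n^{-d}M\|\bSigma\|^2\sum_Jc_{d,J}^2v_{ij}^{d-1}$. Sum over $S$, using
$\binom nd\le n^d/d!$ and $|\bw_i'\bw_j|\le M^2$.
\end{proof}

\subsection{Proof of Theorem \ref{t4}}

Write $\lambda^*=N\nu^2\rho^*$. Then $\lambda^*\to0$ and
$\lambda^*/\psi_T\to\sqrt{\pi/2}$.

\subsubsection{The lower bound}

\begin{proof}
Take $b_i=\nu w_i$ and $\rho=(1-\eta)\rho^*$, so that we can set
$a=(1-\eta)\lambda^*$. Eventually $a\le\min\{\eps,2\psi_T\}$. Use the measure $\mu$
from Step 1 of the proof of Theorem \ref{t1}. By (\ref{taulow}) and the first
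inequality in (\ref{load2}), with $q=0$,
$$\limsup\ a\int\cost\,d\mu^\pm\le
(1-\eta)\,\frac{\theta(1+\eps)^2}2\sqrt{\frac\pi2\cdot\frac{2+\eps}{\pi/4-\eps}}.$$
The right side tends to $1-\eta$ as $\eps\to0$. So for a small fixed $\eps$, condition
(\ref{load}) eventually holds. By (\ref{small}), the $L^1$ distance between the two
mixtures tends to zero.
\end{proof}

\subsubsection{The upper bound}

\begin{proof}
By Theorem \ref{t3}, for each $\alpha$ there is a test with risk at most $\alpha+o(1)$
against $\lambda\ge C\lambda^*$, for some fixed $C$. It therefore suffices to find a
second test with vanishing risk against $(1+\eta)\lambda^*\le\lambda\le C\lambda^*$.
Indeed, we can then reject when either test does, and let $\alpha\to0$.

Take $n=T-p$ orthonormal vectors $(a_{lt})_{t\le T}$ with $\sum_ta_{lt}\bg_t=0$, and
now let $\by_l=\sum_ta_{lt}\bx_t$. By normality these are independent
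$\mathcal N(0,\bSigma)$ vectors. Fix a small $\eps>0$ and define $\tau$ by
$$(\pi/4+\eps)\tau^2=(2-\eps)\log m.$$
Take $F$ and the density $\varpi$ on $[0,A\tau]$ from Lemma \ref{chirp} below. The
second test rejects when $Q(\varpi)>(1+3\eps)Nm/2$.

We write $m^{O(1)}$ for a quantity whose modulus is at most a fixed power of $m$. Such
a quantity is negligible compared with every positive power of $N$ or $n$. Call a pair
linked if $\sigma_{u,ij}\ne0$. There are at most $Nm/2$ linked pairs. By
(\ref{signal}), $\sqrt n|\Delta_{ij}|\le Cm/N$, and eventually $|\sigma_{ij}|\le2$ and
$v_{ij}=\sigma_{ii}\sigma_{jj}+\sigma_{ij}^2\le8$.

Step 1. Show that $\sup_{|x|\le2}|\gamma_0(x)|\le1+2\eps$ eventually.

If $|x|\le n^{-1/4}$, then
$(1+\ii\xi x/\sqrt n)^n=e^{\ii\xi\sqrt nx}\{1+O(\xi^2x^2)\}$ uniformly for
$\xi\in[0,A\tau]$. So $\gamma_0(x)=F(\sqrt nx)+m^{O(1)}n^{-1/2}$. If
$n^{-1/4}<|x|\le2$, integrate by parts in $\xi$. The antiderivative
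$$\frac{\sqrt n}{\ii(n+1)x}\Big(1+\frac{\ii\xi x}{\sqrt n}\Big)^{n+1}$$
is $m^{O(1)}n^{-1/4}$, while $\varpi$ and $\varpi'$ are $m^{O(1)}$. So
$\gamma_0(x)=o(1)$ uniformly in this range.

Step 2. Show that $\Var Q(\varpi)=o(N^2m^2)$.

From the definition of $\gamma_d$, for $|x|\le2$ and uniformly in $d$,
\begin{equation}\label{crude}
|\gamma_d(x)|+n^{-1/2}|\gamma_d'(x)|+n^{-1}|\gamma_d''(x)|\le m^{O(1)}(A\tau)^d.
\end{equation}
Hence $V$, $\partial_vV$ and $n^{-1/2}\partial_xV$ are $m^{O(1)}$ on
$[0,8]\times[-2,2]$. Also $\gamma_d(0)=F^{(d)}(0)$, so
$V(1,0)\le\|F\|_{\mathcal F}^2\le m^{2-\eps}$, with the norm defined in Lemma
\ref{chirp}. An unlinked pair has $\sigma_{ij}=\Delta_{ij}$ and $v_{ij}\le1+C/N$. As
$V$ increases in $v$, such a pair has $V(v_{ij},\sigma_{ij})\le m^{2-\eps}+m^{O(1)}/N$.
Lemma \ref{var}(ii) gives $\Var Q(\varpi)\le CN^2m^{2-\eps}+Nm^{O(1)}$.

Step 3. Compare the means.

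By Step 1, the linked pairs contribute at most $(1+2\eps)Nm/2$ in modulus to
$\E Q(\varpi)$. Under the null the other pairs contribute zero, so the size tends to
zero by Step 2. Under the alternative, (\ref{crude}) gives
$\gamma_0(\Delta_{ij})=\sqrt nF'(0)\Delta_{ij}+m^{O(1)}/N^2$. The sum of
$\sqrt nF'(0)|\Delta_{ij}|$ over the linked pairs is $m^{O(1)}$. By (\ref{signal}),
$$\frac{\E Q(\varpi)}{Nm/2}\ge
\frac{(1-\eps)\tau\sqrt n\,\lambda}m-(1+2\eps)-o(1).$$
For $\lambda\ge(1+\eta)\lambda^*$, the lower limit of the right side is at least
$$(1-\eps)(1+\eta)\sqrt{\frac\pi2\cdot\frac{2-\eps}{\pi/4+\eps}}-1-2\eps.$$
This tends to $1+2\eta$ as $\eps\to0$, so it exceeds $1+3\eps$ for small $\eps$. By
Step 2 the power tends to one, uniformly.
\end{proof}

\begin{lem}\label{chirp}
Write $\|F\|_{\mathcal F}^2=\sum_{d\ge0}F^{(d)}(0)^2/d!$. For each $\eps\in(0,1)$ there
are $A$ and $C$ such that, for all large $\tau$, some real function
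$\varpi\in C^1[0,A\tau]$ with $|\varpi|+|\varpi'|\le e^{C\tau^2}$ has a sine transform
$F(u)=\int_0^{A\tau}\sin(\xi u)\varpi(\xi)\,d\xi$ that satisfies
$$\sup_{u\in\mathbb R}|F(u)|\le1+\eps,\qquad F'(0)\ge(1-\eps)\tau,\qquad
\|F\|_{\mathcal F}^2\le e^{(\pi/4+\eps)\tau^2}.$$
\end{lem}

\begin{proof}
Step 1. Construct a phase function.

Let $\delta>0$ be small. Let $\mathcal D_+$ be the closed region between the real axis
and the curve $z(s)=s+\ii y(s)$, where $y(s)=\sqrt{1+s^2}$. On $\mathcal D_+$ define
$$\varphi(z)=\frac{z^2}4+\ii\,\Phi\Big(\frac z{\sqrt2}\Big)+\frac\pi8+\delta D(z),
\qquad D(z)=(-\ii z)^{5/2}+\frac54z^2+\frac14.$$
This function is continuous on $\mathcal D_+$ and analytic at all its points except
$0$. By (\ref{hyp}),
\begin{equation}\label{phase}
\re\varphi(z(s))=-\frac{y(s)^2}2+\delta\re D(z(s)).
\end{equation}
With $t=2sy(s)$ we have $\re D(z(s))=\re(1-\ii t)^{5/4}-1$. This is even in $t$ and
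vanishes at $t=0$. Its derivative $\frac54\im(1-\ii t)^{1/4}$ is negative for $t>0$. So
$\re D(z(s))$ decreases strictly from zero as $|s|$ grows.

As $|z|\to\infty$ in $\mathcal D_+$, $\frac52|\arg(-\ii z)|$ lies in
$[5\pi/8-o(1),5\pi/4]$, where the cosine is eventually below $-1/3$. Hence, for an
absolute constant $C_2$,
\begin{equation}\label{decay}
\re D(z)\le C_2-|z|^{5/2}/4\qquad\text{on }\mathcal D_+.
\end{equation}
The other terms of $\varphi$ are $O(1+|z|^2)$. Finally, direct differentiation shows
that $\varphi(z)-z^2/2$ and its first derivative vanish at $z=\ii$, where its second
derivative equals $-1-5\delta/4$.

Step 2. Smooth by the normal density.

Let $\Psi(z)=\exp\{\tau^2\varphi(z/\tau)\}$, and for real $u$ put
$\widetilde F(u)=\E\Psi(u+Z)$ with $Z\sim\mathcal N(0,1)$. By (\ref{decay}) and
Cauchy's theorem, the integral can be moved from the real axis to the curve
$s\mapsto\tau z(s/\tau)$:
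$$\widetilde F(u)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}
\exp\Big\{\tau^2\varphi(z(s/\tau))-\frac{(\tau z(s/\tau)-u)^2}2\Big\}\,
z'(s/\tau)\,ds.$$
By (\ref{phase}), the exponential has modulus
$\exp\{-(s-u)^2/2+\delta\tau^2\re D(z(s/\tau))\}$. Since $|z'|\le\sqrt2$ and $z'(0)=1$,
$$\sup_u|\widetilde F(u)|\le\sup_s\,e^{\delta\tau^2\re D(z(s))}|z'(s)|\to1
\qquad(\tau\to\infty).$$
Differentiation at $u=0$ multiplies the integrand by $\tau z(s/\tau)$. After division
by $\tau$, the integrand is bounded by $C(1+|s|)e^{-s^2/2}$, and by the end of Step 1
it converges to $\ii\exp\{-(1+5\delta/4)s^2/2\}$. So
$\widetilde F'(0)/\tau\to\ii(1+5\delta/4)^{-1/2}$.

On the real line let $\chi=\im\Psi$ and $F_0=\im\widetilde F$. The function $\chi$ is
odd, because $\varphi(-x)=\overline{\varphi(x)}$. As $\Phi$ is real there,
(\ref{decay}) gives
$$|\chi(x)|\le
\exp\{(\pi/8+C_2\delta)\tau^2+x^2/4-\delta\tau^2|x/\tau|^{5/2}/4\}.$$
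Thus $\E\chi(Z)^2\le C\tau e^{(\pi/4+2C_2\delta)\tau^2}$ and
$\int(1+|x|)|\chi(x)|\,dx\le e^{C\tau^2}$. We have $F_0^{(d)}(0)=\E\chi(Z)H_d(Z)$,
where the $H_d$ are the monic Hermite polynomials, with $\E H_d(Z)^2=d!$. Bessel's
inequality gives $\|F_0\|_{\mathcal F}^2\le\E\chi(Z)^2$.

Step 3. Truncate the frequencies.

By Fourier inversion,
$$F_0(u)=\int_0^\infty\sin(\xi u)\varpi_0(\xi)\,d\xi,\qquad
\varpi_0(\xi)=\frac{e^{-\xi^2/2}}\pi\int\chi(x)\sin(\xi x)\,dx.$$
Let $F_1(u)=F_0((1-\delta)u)$, so that $\|F_1\|_{\mathcal F}\le\|F_0\|_{\mathcal F}$.
It is the sine transform over $[0,\infty)$ of
$\varpi(\xi)=\varpi_0(\xi/(1-\delta))/(1-\delta)$. By Step 2,
$|\varpi|+|\varpi'|\le e^{C\tau^2}$ and
$|\varpi(\xi)|\le e^{C\tau^2-\xi^2/2-\delta\xi^2}$. Let $F$ be the transform over
$[0,A\tau]$ only. Both the supremum norm and the $\mathcal F$-norm of
$u\mapsto\sin\xi u$ are at most $e^{\xi^2/2}$. So both norms of $F_1-F$ are at most
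$$\int_{A\tau}^\infty e^{C\tau^2-\delta\xi^2}\,d\xi,$$
which is $o(1)$ for a large fixed $A$. The same bound applies to $|F_1'(0)-F'(0)|$. The
three claims now follow from Step 2 when $\delta$ is small enough in terms of $\eps$.
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem[Andreou et al.(2019)]{AGGR}
Andreou, E., Gagliardini, P., Ghysels, E. and Rubin, M. (2019). Inference in group
factor models with an application to mixed-frequency data. \emph{Econometrica} 87,
1267--1305.

\bibitem[Bai and Ng(2006)]{BN}
Bai, J. and Ng, S. (2006). Evaluating latent and observed factors in macroeconomics and
finance. \emph{Journal of Econometrics} 131, 507--537.

\bibitem[Boas(1954)]{Boas}
Boas, R. P. (1954). \emph{Entire Functions}. Academic Press.

\bibitem[Cai and Jin(2010)]{CJ}
Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null
density and proportion of nonnull effects in large-scale multiple testing. \emph{Annals
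of Statistics} 38, 100--145.

\bibitem[Cai and Low(2011)]{CL}
Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and
optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39,
1012--1041.

\bibitem[Cai and Zhou(2012)]{CZ}
Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance
matrix estimation. \emph{Annals of Statistics} 40, 2389--2420.

\bibitem[Fan and Liao(2022)]{FL}
Fan, J. and Liao, Y. (2022). Learning latent factors from diversified projections and
its applications to over-estimated and weak factors. \emph{Journal of the American
Statistical Association} 117, 909--924. Numbering follows arXiv:1908.01252.

\bibitem[Fan et al.(2015)]{FRW}
Fan, J., Rigollet, P. and Wang, W. (2015). Estimation of functionals of sparse
covariance matrices. \emph{Annals of Statistics} 43, 2706--2737.

\bibitem[Farn\`e(2026)]{Farne}
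Farn\`e, M. (2026). Structural latent dimension under declared links: margins, tangent
cones and detection limits. arXiv:2611.19322.

\bibitem[Hoeffding(1948)]{Hoeffding}
Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution.
\emph{Annals of Mathematical Statistics} 19, 293--325.

\bibitem[Jin and Cai(2007)]{JC}
Jin, J. and Cai, T. T. (2007). Estimating the null and the proportion of nonnull
effects in large-scale multiple comparisons. \emph{Journal of the American Statistical
Association} 102, 495--506.

\bibitem[Kotekal and Gao(2024)]{KG}
Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in
large-scale inference. arXiv:2401.06350.

\bibitem[Lepski et al.(1999)]{LNS}
Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of
a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.

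\bibitem[Pesaran(2015)]{Pesaran}
Pesaran, M. H. (2015). Testing weak cross-sectional dependence in large panels.
\emph{Econometric Reviews} 34, 1089--1117.

\end{thebibliography}
\end{document}
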